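\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\QCTL}{\mathrm{QCTL}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\PLTL}{\mathrm{PLTL}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Prev}{{\ominus}}
\newcommand{\All}{{\blacksquare}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\defeq}{\mathrel{\hat{=}}}
\newcommand{\nl}{\not\ll}
\newcommand{\sg}{\mathrel{\sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\qedsymbol}{$\dashv$}

\title{Reasoning about Temporal Preference:\\
A Short Completeness Proof for Given Objectives,\\
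and a Refutation and Repair for Arbitrary Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guelev extended $\CTL^*$ with past by operators which compare temporally
definable sets of plays, and stated two completeness theorems relative to
$\CTL^*$. We give a short proof of the first, which assumes a given finite system
of objectives. The proof uses only part of the axioms, and its elimination formula
is quadratic instead of exponential in the number of objectives. The second
theorem is about the strict preference operator over arbitrary strict partial
orders. We show that it is false, as is its companion on finite systems of
objectives, once the outright contradictory instances of the axioms are set aside.
Adding valid axioms of the same language with boundedly many comparisons does not
help. In its place we prove that two valid schemes are complete for strict
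preference relative to \emph{quantified} $\CTL^*$. Satisfiability for $\CTL^*$
with this operator, over games with finite action sets, is therefore decidable.
\end{abstract}

\noindent{\bf keywords:} preference, branching time, relative completeness,
concurrent multiplayer games.

\section*{Introduction}

In the logic of \cite{Gue20}, $\alpha<_i\beta$ says that player $i$ ranks every
$\alpha$-continuation of the current play below every $\beta$-continuation. This
is a temporal version of the all--all preference operator of
\cite{vW63,vBvOR05}. Two theorems of \cite{Gue20} bear the name \emph{relative
completeness}. Theorem~5 there assumes that finitely many $\LTL$ objectives and
their order are given, and eliminates preference from the language. Theorem~6
drops the assumption. It asserts that $\varphi$ is satisfiable whenever it is
consistent in $\CTL^*$ with a certain finite set $\Ax_\varphi$ of instances of
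axioms P1--P8. Theorem~7 adds that finitely many objectives then suffice. The last
two are stated without proofs, and $\Ax_\varphi$ is not specified.

In this paper we first prove Theorem~5 of \cite{Gue20} at full strength. The
original rests on a lemma which distinguishes cases for all pairs of \emph{sets}
of objectives. Treating one pair of objectives at a time reduces the whole
derivation to a paragraph.

We do not prove Theorems~6 and~7 of \cite{Gue20} as stated. A few instances of the
printed axioms contradict each other, and including these in $\Ax_\varphi$ makes
both theorems vacuous. Without them, both theorems fail for every choice of the
finite sets $\Ax_\varphi$. Theorem~6 cannot be rescued by further valid axioms
with a bounded number of comparisons either. The obstacle is that transitivity
links comparisons made at arbitrarily many different moments.

Such chains can be described by propositional quantification, which the language
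of \cite{Gue20} already provides for other purposes. This gives a sound
replacement for Theorem~6, with the same formulas and the same models, but with
$\QCTL^*$ as the base logic. Its proof needs no normal forms and no closure sets.
It also yields the decidability announced in \cite{Gue20}, for $<_i$ over
arbitrary orders.

\section{Preliminaries}

\paragraph{Concurrent Game Models}
A CGM $M=\langle W,w_I,\langle\mathit{Act}_i:i\in\Sigma\rangle,o,V\rangle$ has
states $W$, an initial state $w_I$, finite nonempty sets of actions for the
players $\Sigma=\{1,\ldots,N\}$, an outcome function
$o:W\times\prod_i\mathit{Act}_i\to W$, and a valuation $V$ of a finite vocabulary
$AP$. \emph{Plays} are the sequences of states which start at $w_I$ and follow
$o$. We write $\bu,\bv$ for finite plays and $\bx,\by$ for infinite ones. A
\emph{continuation} of $\bv$ is an infinite play with prefix $\bv$. A finite
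rooted labelled graph without dead ends becomes a CGM by letting player $1$ choose
the edges. A state is \emph{blank} if no $p\in AP$ holds at it.

\paragraph{The temporal language}
$\PLTL$ is $\LTL$ with the past operators $\Prev$ and $\mathsf S$, and $\CTL^*$ is
taken with linear past. Positions are numbered from $0$. State formulas are
evaluated at finite plays: $\exists\psi$ holds at $\bv$ if $\psi$ holds at
position $|\bv|-1$ of some continuation of $\bv$. Since a path formula $\psi$ is
satisfiable iff $\exists\psi$ is, we discuss satisfiability for state formulas.
$\QCTL^*$ adds propositional quantifiers, which range over sets of finite plays.
We put
\[\I\defeq\neg\Prev\top,\qquad
[\theta]\defeq\top\,\mathsf S\,(\I\wedge\theta),\qquad
\All\psi\defeq\forall[\forall\Box\psi].\]
Thus $[\theta]$ says that the current play satisfies $\theta$ at position
$0$,\footnote{This is the meaning intended in \cite{Gue20}, where $\Rightarrow$ is
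printed in place of $\wedge$.} and $\All\psi$ says that $\psi$ holds
\emph{everywhere}, that is, at all positions of all plays.

\paragraph{Preference}
An \emph{extended} CGM has a strict partial order $<_i$ on the infinite plays for
each player $i$. It has a \emph{finite system of objectives} if, for each $i$, a
finite set $\Theta_i$ of $\LTL$ formulas partitions the plays and $<_i$ is induced
by a strict order on $\Theta_i$. For a $\PLTL$ formula $\alpha$, let
$\sem\alpha_\bv$ be the set of the continuations of $\bv$ which satisfy $\alpha$
at position $|\bv|$. It is nonempty iff $\exists\Next\alpha$ holds at $\bv$. The
\emph{comparisons} of $\PLTL$ formulas $\alpha,\beta$ are interpreted as follows:
\[\begin{array}{lll}
M,\bv\models\alpha<_i\beta&\text{iff}&
\bx<_i\by\text{ for all }\bx\in\sem\alpha_\bv,\ \by\in\sem\beta_\bv;\\
M,\bv\models\alpha\nl_i\beta&\text{iff}&
\bx\not<_i\by\text{ for all }\bx\in\sem\alpha_\bv,\ \by\in\sem\beta_\bv.
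\end{array}\]
A subscript $\Gamma\subseteq\Sigma$ abbreviates the conjunction over $i\in\Gamma$.
A formula is \emph{valid} if it holds everywhere in all extended CGMs.

\paragraph{Relative consistency}
A \emph{premodel} is a CGM with an arbitrary assignment of truth values to the
comparisons at each finite play. In other words, comparisons are treated as atoms.
We call $\varphi$ \emph{consistent with} a finite set $\Ax$ if
$\varphi\wedge\All\bigwedge\Ax$ holds at some finite play of some premodel. A
formula is \emph{derivable} from given axioms if its negation is inconsistent with
some finite set of their instances. Requiring the axioms everywhere, and not just
at one finite play, only strengthens our counterexamples.

\paragraph{Two known facts}
Neither of our completeness proofs uses these. The first serves the
counterexamples, and the second gives decidability.

(A) Every finite set of $\PLTL$ formulas has a \emph{padding bound} $d$:
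lengthening a block of at least $d$ consecutive blank states, which does not
contain the position of evaluation, changes the truth value of none of them.
Indeed, $\PLTL$ translates into first-order logic on words. Constant words of
length at least $2^m$ are indistinguishable at quantifier depth $m$, and this
equivalence is preserved by concatenation \cite{Tho97}.

(B) It is decidable whether a monadic second-order sentence holds in some finitely
branching labelled tree without leaves. If it does, then it holds in the unwinding
of a finite graph. These are Rabin's tree and basis theorems \cite{Rab69,Rab72},
under the first-child/next-sibling coding. They apply to $\QCTL^*$ with past,
whose semantic clauses are monadic second-order; cf.\ \cite{LM14}. In particular,
consistency is the same for finite and for arbitrary premodels.

\section{Axioms for the Preference Operators}\label{axioms}

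Here are the axioms of \cite{Gue20}. A common subscript $\Gamma$ is omitted,
$\sigma$ is $<$ or $\nl$, the $\pi_k,\rho_m$ are past formulas, and $g$ ranges
over the complete conjunctions of literals over $AP$.
\begin{align}
&(\alpha\sg\beta)\wedge\forall\Next(\alpha'\Rightarrow\alpha)\wedge
 \forall\Next(\beta'\Rightarrow\beta)\Rightarrow\alpha'\sg\beta'\tag{P1}\\
&(\alpha\sg\gamma)\wedge(\beta\sg\gamma)\Leftrightarrow(\alpha\vee\beta)\sg\gamma,
 \qquad
 (\gamma\sg\alpha)\wedge(\gamma\sg\beta)\Leftrightarrow\gamma\sg(\alpha\vee\beta)
 \tag{P2}\\
&\alpha<\beta\Rightarrow\forall\Next\neg(\alpha\wedge\beta),\qquad
 \alpha<\beta\Rightarrow\beta\nl\alpha,\notag\\
&(\alpha<\beta)\wedge(\alpha\nl\beta)\Rightarrow
 \forall\Next\neg\alpha\vee\forall\Next\neg\beta\tag{P3}\\
&(\alpha<\beta)\wedge(\beta<\gamma)\wedge\exists\Next\beta\Rightarrow\alpha<\gamma
 \tag{P4}\\
&\bot\sg\alpha,\qquad\alpha\sg\bot\tag{P5}\\
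&[\alpha]\sg[\beta]\Leftrightarrow\forall\Box([\alpha]\sg[\beta])\tag{P6}\\
&\Big(\bigwedge_k(\Prev\pi_k\Rightarrow\alpha_k)\Big)\sg
 \Big(\bigwedge_m(\Prev\rho_m\Rightarrow\beta_m)\Big)\Leftrightarrow
 \bigwedge_{k,m}(\pi_k\wedge\rho_m\Rightarrow\alpha_k\sg\beta_m)\tag{P7}\\
&\Big(\bigvee_g g\wedge\Next\alpha_g\Big)\sg\Big(\bigvee_g g\wedge\Next\beta_g\Big)
 \Leftrightarrow\forall\Next\bigvee_g\big(g\wedge(\alpha_g\sg\beta_g)\big)\tag{P8}
\end{align}
P5 and P1 immediately give
\begin{equation}\label{empty}
\forall\Next\neg\alpha\vee\forall\Next\neg\beta\Rightarrow\alpha\sg\beta.
\end{equation}

\paragraph{Contradictory instances}
We adopt three conventions, without which the axioms derive $\bot$.
\begin{itemize}
\item $\Gamma$ is nonempty. Otherwise P3 gives $\forall\Next\bot$.
\item The last formula of P3 replaces the stronger
$\alpha\nl\beta\Rightarrow\neg(\alpha<\beta)$ of \cite{Gue20}, which contradicts
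P5.
\item In P7, exactly one $\pi_k$ and exactly one $\rho_m$ hold at any position.
Taking all of them to be $\bot$ would yield $\top<\top$, against P3. So would
$\pi_1=\pi_2=\rho_1=\top$ with $\alpha_1=\bot$ and $\alpha_2=\beta_1=\top$, by
(\ref{empty}).
\end{itemize}
With these conventions P1--P7 are valid, directly by the definitions. We return to
P8 in Section~\ref{negative}.

\section{Reasoning with a Given Finite System of Objectives}

Let finite ordered sets $\Theta_i$, $i\in\Sigma$, be given. Of the further axioms
O1--O3 of \cite{Gue20}, we need only the first half of O2, and O3. For
$\theta,\eta\in\Theta_i$ they read:
\begin{align}
&\textstyle\bigvee_{\theta\in\Theta_i}[\theta]\tag{O2}\\
&[\theta]<_i[\eta]\ \text{ if }\theta<_i\eta,\qquad
 [\theta]\nl_i[\eta]\ \text{ otherwise.}\tag{O3}
\end{align}

\begin{theorem}[relative completeness; Theorem 5 of \cite{Gue20}]\label{given}
Over the extended CGMs with the given finite system of objectives, each formula of
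$\CTL^*$ with $<_i$ and $\nl_i$ is equivalent to one without comparisons. The
equivalence is derivable from P1, P2, P3, P5, O2 and O3.
\end{theorem}

\begin{proof}
Let $\sigma$ be one of $<_i$ and $\nl_i$. Let $B$ consist of the pairs
$(\theta,\eta)$ for which O3 asserts the other one. We derive
\begin{equation}\label{elim}
\alpha\sg\beta\ \Leftrightarrow\bigwedge_{(\theta,\eta)\in B}
\big(\forall\Next\neg(\alpha\wedge[\theta])\vee
     \forall\Next\neg(\beta\wedge[\eta])\big).
\end{equation}
By O2, P1 and P2, $\alpha\sg\beta$ is equivalent to the conjunction of the
comparisons $(\alpha\wedge[\theta])\sg(\beta\wedge[\eta])$ over all
$\theta,\eta\in\Theta_i$. For $(\theta,\eta)\notin B$, the conjunct follows from
O3 and P1. For $(\theta,\eta)\in B$, O3 and P1 give the other comparison between
the same operands. Hence the conjunct implies the corresponding disjunction in
(\ref{elim}) by the last formula of P3, and it follows from that disjunction by
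(\ref{empty}). This proves (\ref{elim}) at every finite play, so it can be used to
replace each comparison in a formula. The axioms used are true in the models in
question, so the equivalence is true in them too.
\end{proof}

\paragraph{Related Work on the Elimination of Preference}
Splitting the operands along the objectives is the idea of
\cite[Lemma~4]{Gue20}. The formula there has $4^{|\Theta_i|}$ disjuncts, whereas
(\ref{elim}) has at most $|\Theta_i|^2$ conjuncts. Our derivation needs neither
P4, nor P6, nor the axiom O1, which enlarges an operand by an objective that it
meets. The later work \cite{Gue25} eliminates preference within $\QCTL^*$ and
$\mathrm{ATL}^*$ with strategy contexts. It too assumes finitely many
$\LTL$-definable classes of plays.

\section{Reasoning with Arbitrary Orders: Incompleteness}\label{negative}

From now on $\nl_i$ is excluded from formulas and axioms, as it is from Theorems~6
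and~7 of \cite{Gue20}.

Let $\alpha,\beta$ be the operands on the left of P8. If $\bu$ extends $\bv$ by a
state which satisfies $g$, then $\sem{\alpha_g}_\bu$ consists of the members of
$\sem\alpha_\bv$ which continue $\bu$, and likewise for $\beta$. So the right side
of P8 compares only those $\bx\in\sem\alpha_\bv$ and $\by\in\sem\beta_\bv$ which
\emph{share their next state}. Therefore the implication from left to right is
valid, and the converse is not. Nevertheless, any finitely many instances of P8
hold in models where choices take long enough to become visible.

Call an extended CGM \emph{$d$-slow} if every state $s$ with more than one
successor has these properties: $s$ is its own successor; the $d+1$ states which
follow $s$ in a play are always blank; and doubling an occurrence of $s$ in a play
does not change how that play compares with any play.

\begin{lemma}\label{slow}
Let $d$ be a padding bound for the operands in an instance of P1--P8. Then the
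instance holds everywhere in every $d$-slow extended CGM.
\end{lemma}

\begin{proof}
Only P8 from right to left needs an argument, and only at a $\bv$ whose last state
$s$ has several successors. Given $\bx\in\sem\alpha_\bv$ and
$\by\in\sem\beta_\bv$, obtain $\bx'$ and $\by'$ by inserting $s$ right after
$\bv$. On the sequences of valuations, this lengthens the block of $d$ blank
states which follows position $|\bv|$. Hence $\bx'\in\sem\alpha_\bv$ and
$\by'\in\sem\beta_\bv$. These plays share their next state, so $\bx'<_i\by'$ for
$i\in\Gamma$. By slowness, $\bx<_i\by$.
\end{proof}

This lemma suffices to refute Theorem~7 of \cite{Gue20}.

\begin{theorem}[finite systems of objectives do not suffice]\label{nofinite}
Let $A\defeq(\neg q)\,\mathsf U\,p$ and $B\defeq(\neg p)\,\mathsf U\,q$. The formula
\[\forall\Box\big((A<_1B)\wedge\exists\Diamond(\exists\Next A\wedge\exists\Next B)\big)\]
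is consistent with every finite set of instances of P1--P8. It has no model with a
finite system of objectives.
\end{theorem}

\begin{proof}
Given $d$, take a blank initial state $s$ with a loop and two more cycles through
$s$. Each cycle passes through $d+1$ blank states and then through a state
labelled $p$, respectively $q$. Erasing the blank states turns a play into a word
over $\{p,q\}$. For all $i$, let $\bx<_i\by$ if the two words begin with $wp$ and
$wq$, respectively, for some $w$. This is a strict partial order, the model is
$d$-slow, and it satisfies the formula. Consistency follows by Lemma~\ref{slow}.

Now let the formula hold at $\bv$ in any extended CGM. Choose an extension $\bu$
of $\bv$ with $\sem A_\bu$ and $\sem B_\bu$ nonempty, and choose
$\bx_1\in\sem A_\bu$. Since $B$ is witnessed by a finite prefix, $\bu$ has an
extension $\bv'$ all of whose continuations lie in $\sem B_\bu$, and hence above
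$\bx_1$. Repeating this from $\bv'$ gives an infinite chain
$\bx_1<_1\bx_2<_1\cdots$. No two of its members can satisfy the same objective.
\end{proof}

To refute Theorem~6 of \cite{Gue20}, fix $n\geq3$ and let
$\theta_j\defeq\Diamond\Box p_j$ for $0\leq j\leq n+2$. The truth of $\theta_j$ on
a play does not depend on the position. Put
\begin{gather*}
\chi_{n+1}\defeq\exists\theta_{n+1},\qquad
\chi_j\defeq\exists\Next\big((\theta_j<_1\theta_{j+1})\wedge\exists\theta_j
  \wedge\chi_{j+1}\big)\quad(1\leq j\leq n),\\
\varphi_n\defeq(\theta_0<_1\theta_1)\wedge\chi_1\wedge
  (\theta_{n+1}<_1\theta_{n+2})\wedge\neg(\theta_0<_1\theta_{n+2}).
\end{gather*}

\begin{theorem}[incompleteness]\label{incomplete}
No extended CGM satisfies $\varphi_n$. However, $\varphi_n$ is consistent with
every finite set $\Ax$ whose members are instances of P1--P8, or valid formulas of
$\CTL^*$ with $<_i$ which have fewer than $n$ comparisons each.
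\end{theorem}

\begin{proof}
Let $\varphi_n$ hold at $\bv_0$ in an extended CGM. Then $\chi_1$ supplies
successive extensions $\bv_1,\ldots,\bv_n$, a $\theta_j$-continuation $\bx_j$ of
each of them, and a $\theta_{n+1}$-continuation $\bx_{n+1}$ of $\bv_n$. Both
$\bx_j$ and $\bx_{j+1}$ continue $\bv_j$, so $\bx_j<_1\bx_{j+1}$. Hence
$\bx<_1\bx_1<_1\cdots<_1\bx_{n+1}<_1\by$ for all $\bx\in\sem{\theta_0}_{\bv_0}$
and $\by\in\sem{\theta_{n+2}}_{\bv_0}$. This contradicts the last conjunct.

For consistency we build $n$ extended CGMs, each of which lacks one link of this
chain, and merge them into a premodel. Let $d$ be a padding bound for the operands
in $\Ax$ and $\varphi_n$. Only comparisons between such operands are considered
below.

\emph{The models.} An initial line of $d$ blank states leads to $s_0$. The states
$s_0,\ldots,s_n$ are blank and have loops, and there are edges $s_h\to s_{h+1}$
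for $h<n$. For $0\leq j\leq n+2$, \emph{exit $j$} is a line of $d+1$ blank states
followed by an absorbing state where only $p_j$ holds. There are edges from $s_0$
to all the exits, and from $s_h$, $h\geq1$, to the exits $h,\ldots,n+1$. The
\emph{result} of a play is the number of its exit, or $*$ if it takes none.

Let $s_{n+1}$ be another name for $s_0$. For $1\leq l\leq n$, the model $M^l$
gives all players the following order. Plays with result $*$ are related to no
play. If $\bx$ and $\by$ have numerical results $j$ and $k$, then
\[\bx<\by\quad\text{iff}\quad j<k,\quad l\notin\{j,\ldots,k-1\},\quad
\bx\text{ visits }s_j,\quad\text{and}\quad\by\text{ visits }s_{k-1}.\]
This relation is irreflexive and transitive, and $M^l$ is $d$-slow. By
Lemma~\ref{slow}, all of $\Ax$ holds everywhere in each $M^l$.

\emph{Their comparisons.} Let $\bv$ end in $s_h$, $0\leq h\leq n$, or on the
initial line, in which case put $h=0$. By (A), whether a continuation of $\bv$
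belongs to $\sem\alpha_\bv$ depends only on its result. Every numerical result
attainable from $\bv$ is attained by a continuation which exits directly from
$s_h$, and every continuation visits $s_0,\ldots,s_h$. So, for attainable $j$ and
$k$, all continuations with result $j$ lie below all those with result $k$ iff
\[j<k,\qquad l\notin\{j,\ldots,k-1\},\qquad s_j,s_{k-1}\in\{s_0,\ldots,s_h\}.\]
For $h=0$ we get $j,k-1\in\{0,n+1\}$, and the condition on $l$ excludes
$(0,n+2)$. For $h\geq1$ we have $h\leq j\leq k-1\leq n$, which forces $j=k-1=h$.
Thus the pairs $(j,k)$ in question are exactly
\begin{equation}\label{pairs}
(0,1),\ (n+1,n+2)\ \text{ if }h=0;\qquad
(h,h+1)\ \text{ if }h\notin\{0,l\};\qquad
\text{none if }h=l.
\end{equation}
If $\bv$ ends inside an exit, then it has just one continuation, and the
comparisons at $\bv$ do not depend on the order.

\emph{The premodel.} It follows that a comparison has the same value at $\bv$ in
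all the $M^l$ such that $\bv$ does not end in $s_l$. Let the premodel $K$ assign
it this value. By (\ref{pairs}), $\varphi_n$ holds in $K$ on arrival at $s_0$,
with $s_1,\ldots,s_n$ witnessing $\chi_1$. It remains to check $\Ax$ in $K$.

An instance of P1--P5, P7 or P8 at $\bv$ refers to comparisons only at $\bv$ and
its one-step extensions. These end in at most two of the states $s_1,\ldots,s_n$.
Since $n\geq3$, $K$ agrees with some $M^l$ on all of them, and so the instance
holds.

For the other members of $\Ax$, suppose that $\alpha<_i\beta$ has different values
in $K$ and $M^l$ at some $\bv$. Then $\bv$ ends in $s_l$ and, by (\ref{pairs}),
the set of the results of the plays in $\sem\alpha_\bv$ is $\{l\}$. By (A) and the
length of the initial line, there is a single set $O_\alpha$ of results which
determines membership in $\sem\alpha_\bu$ for all $\bu$ ending in any of
$s_0,\ldots,s_n$. Therefore $O_\alpha\cap\{l,\ldots,n+1\}=\{l\}$, which is true of
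at most one $l$. Consequently, a formula with fewer than $n$ distinct left
operands has the same value everywhere in $K$ as in some $M^l$. This covers P6 and
the additional valid formulas.
\end{proof}

The finiteness of $\Ax$ matters in both counterexamples. If it is given up, then
the conclusions of Theorems~6 and~7 of \cite{Gue20} do hold, but only because P8
then rules out all visible branching.

\begin{proposition}
Let all the instances of P1--P8 hold everywhere in one premodel. Then its
comparisons are those given by the empty orders, that is, by the objectives
$\Theta_i=\{\top\}$.
\end{proposition}

\begin{proof}
Fix $p\in AP$. Let $\alpha_0$ and $\beta_0$ be $p$ and $\neg p$, written as
operands of P8 with tails $\top$ and $\bot$. Let
$\alpha_{m+1}\defeq\bigvee_g g\wedge\Next\alpha_m$, and similarly for
$\beta_{m+1}$. By P5, P8 and induction on $m$, both $\alpha_m<_1\beta_m$ and
$\beta_m<_1\alpha_m$ hold everywhere. P4 and P3 then give
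$\exists\Next\beta_m\Rightarrow\forall\Next\neg\alpha_m$. At $w_I$ this says that
all plays agree on $p$ at position $m+1$. Hence each $\sem\alpha_\bv$ contains all
the continuations of $\bv$ or none. By P3 and (\ref{empty}), a comparison holds
iff one of its operands defines the empty set, just as under the empty order.
\end{proof}

\paragraph{Related Work on Incompleteness}
Refuting bounded axioms by a long configuration which becomes satisfiable when any
link is removed is a familiar method. It is used for relational syllogistic in
\cite{PM09}.

\section{Reasoning with Arbitrary Orders: Completeness Relative to $\QCTL^*$}

Fix a player $i$ and a finite list of comparisons $\alpha_j<_i\beta_j$,
$1\leq j\leq m$. In a premodel, let
\[R_i\defeq\bigcup\{\sem{\alpha_j}_\bv\times\sem{\beta_j}_\bv:
1\leq j\leq m,\ \alpha_j<_i\beta_j\text{ holds at }\bv\}.\]
Any order which gives these comparisons their assigned values contains the
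transitive closure $R_i^+$. Our axioms say that $R_i^+$ itself is such an order.
All the propositional variables introduced below are fresh.

A variable $x$ \emph{names} a play if it holds exactly at the prefixes of that
play. This is expressed by
\[\All\big((\I\Rightarrow x)\wedge(x\Leftrightarrow\exists\Next x)\wedge
\forall z(\exists\Next(x\wedge z)\Rightarrow\forall\Next(x\Rightarrow z))\big).\]
Then $[\Box x]$ holds on the named play and on no other. We write
$\forall^{\mathrm p}x$ for quantification restricted by this formula, and put
\begin{align*}
Q&\defeq\Big[\Diamond\bigvee_j(q_j\wedge\Next\beta_j)\Big],\\
C&\defeq\All\bigwedge_j\Big((\alpha_j<_i\beta_j)\wedge
   \exists\Next\big(\alpha_j\wedge([\Box x]\vee Q)\big)\Rightarrow q_j\Big),\\
x\prec_i y&\defeq\forall q_1\ldots\forall q_m
   \big(C\Rightarrow\All([\Box y]\Rightarrow Q)\big).
\end{align*}

\begin{lemma}\label{closure}
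If $x$ and $y$ name $\bx$ and $\by$ in a premodel, then $x\prec_iy$ holds iff
$\bx\,R_i^+\,\by$.
\end{lemma}

\begin{proof}
Let $U$ be the set of the $R_i^+$-successors of $\bx$. The formula $Q$ defines the
union $U_Q$ of the sets $\sem{\beta_j}_\bv$ such that $q_j$ holds at $\bv$. If $C$
holds, then $U_Q$ contains every $R_i$-successor of a member of
$\{\bx\}\cup U_Q$, and so $U\subseteq U_Q$. Conversely, make $q_j$ true at $\bv$
iff $\alpha_j<_i\beta_j$ holds at $\bv$ and $\sem{\alpha_j}_\bv$ meets
$\{\bx\}\cup U$. Then $U_Q=U$ and $C$ holds.
\end{proof}

The two axiom schemes are
\begin{align}
&\forall^{\mathrm p}x\,\neg(x\prec_ix)\tag{S1}\\
&\Big(\forall^{\mathrm p}x\,\forall^{\mathrm p}y\,
 \big(\exists\Next(\alpha_j\wedge[\Box x])\wedge\exists\Next(\beta_j\wedge[\Box y])
 \Rightarrow x\prec_iy\big)\Big)\Rightarrow\alpha_j<_i\beta_j.\tag{S2}
\end{align}
Given $\varphi$, let $S_\varphi$ consist of S1 and S2, $1\leq j\leq m$, for each
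player $i$, with the $<_i$-comparisons of $\varphi$ as the list.

\begin{theorem}[soundness and completeness relative to $\QCTL^*$]\label{repair}
S1 and S2 are valid. A formula $\varphi$ of $\CTL^*$ with $<_i$ is satisfiable in
an extended CGM iff it is consistent with $S_\varphi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{closure}, S1 says that $R_i^+$ is irreflexive, and S2 at $\bv$ says
that $\alpha_j<_i\beta_j$ holds if
$\sem{\alpha_j}_\bv\times\sem{\beta_j}_\bv\subseteq R_i^+$. In an extended CGM,
$<_i$ contains $R_i$ and hence $R_i^+$. So both schemes are valid, and satisfiable
formulas are consistent with them.

Conversely, take a premodel for $\varphi\wedge\All\bigwedge S_\varphi$ and define
$<_i$ to be $R_i^+$. By S1 this is a strict partial order. If $\alpha_j<_i\beta_j$
is assigned true at $\bv$, then it is true under this order by the definition of
$R_i$. If it is true under this order, then it is assigned true by S2. So every
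comparison of $\varphi$ keeps its value at every finite play, and $\varphi$
remains satisfied.
\end{proof}

\begin{corollary}[decidability]
Satisfiability for $\CTL^*$ with $<_i$ is decidable over extended CGMs with finite
action sets and arbitrary strict partial orders. Every satisfiable formula has a
model with finitely many states.
\end{corollary}

\begin{proof}
Apply (B) to $\exists\Diamond\varphi\wedge\All\bigwedge S_\varphi$, with the
comparisons as atoms. If $\varphi$ is satisfiable, then this formula holds at the
root of the tree of the finite plays of a model. If it holds at the root of any
finitely branching tree without leaves, then (B) gives a premodel with finitely
many states. The proof of Theorem~\ref{repair} adds orders to this premodel
without changing its states.
\end{proof}

\paragraph{Related Work on the Construction}
Reading an order off the true comparisons is also the plan of the proof fragments
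left as comments in the arXiv source of \cite{Gue20}. Defining transitive closure
by quantification over closed sets is standard, and so is naming paths by
propositions; cf.\ \cite{LM14}. What Lemma~\ref{closure} adds is that the
$R_i^+$-successors of a play, although they form a set of \emph{infinite} plays,
are described by $m$ sets of \emph{finite} plays.

\section*{Concluding Remarks}

For a given finite system of objectives, completeness relative to $\CTL^*$ comes
down to the single equivalence (\ref{elim}). For arbitrary orders, P1--P8 with the
conventions of Section~\ref{axioms} are neither sound nor complete for $<_i$.
Finitely many further valid schemes of that language, each with a fixed number of
comparisons, cannot make them complete. Relative to $\QCTL^*$, two schemes are
sound and complete. Satisfiable formulas have models with finitely many states,
though not always with finitely many objectives. We have not treated $\nl_i$ over
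arbitrary orders.

\end{document}
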